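\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\mo}{\operatorname{mo}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\cqd}{\hfill$\square$\medskip}

\begin{document}

\title{The Entropy of Nash Equilibria in Typical Ergodic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be the shift on the Bernoulli space $X$ of $d$ symbols, with the usual metric of parameter $\theta$, and let $S$ be a continuous map of a compact metric space $Y$. In an ergodic game, two players choose invariant measures $\mu$ for $T$ and $\nu$ for $S$, and player $i$ receives $\int A_i\,d\mu\,d\nu$. We ask how much entropy an equilibrium strategy can have when the Lipschitz potentials $A_i$ are typical. For a residual and prevalent set of potentials, we prove that every best response of player 1 satisfies
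$$h(\mu)\le \mo(Y)\log(1/\theta),$$
where $\mo(Y)$ is the lower metric order of $Y$. In particular, all Nash equilibria of a typical game between two Bernoulli shifts have zero entropy. The bound is sharp: for a dense set of $s\in(0,\dim X)$ we construct a space of metric order $s$, with $S$ the identity, and for each $\eta>0$ a non-empty open set of games in which every equilibrium has $h(\mu)\ge s\log(1/\theta)-\eta$. We also draw consequences for thermodynamic games at low temperature.
\end{abstract}

\section{Introduction}

Ergodic games were introduced by Souza \cite{So}. The data are continuous maps $T:X\to X$ and $S:Y\to Y$ of compact metric spaces and Lipschitz potentials $A_1,A_2:X\times Y\to\mathbb R$. Player 1 picks a $T$-invariant probability $\mu$, player 2 picks an $S$-invariant probability $\nu$, and the payoffs are
\begin{equation}\label{payoff}
\varphi_i(\mu,\nu)=\int_{X\times Y}A_i(x,y)\,d\mu(x)\,d\nu(y),\qquad i=1,2.
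\end{equation}
Souza proved that Nash equilibria exist. He also studied thermodynamic games, in which each player is paid, in addition, the entropy of his own strategy. Our question is whether entropy survives when nobody pays for it. Can the presence of an opponent force a player to use a measure of positive entropy, in a way that no small change of the payoffs removes?

Throughout, $T$ is the shift on a Bernoulli space. Without an opponent the answer is negative. Morris \cite{Mo} showed that maximizing measures of generic Lipschitz potentials have zero entropy, and Contreras \cite{Co} that they are periodic. Hao, Koval and Li \cite{HKL} recently obtained both statements for prevalent Lipschitz potentials on subshifts of finite type. Related results concern analytic expanding circle maps \cite{GS}, almost every member of a generic finite-parameter family of potentials over such maps \cite{GSZ}, and generic continuous potentials under rotation vector constraints \cite{MS}. These results do not decide the question for games. Player 1 maximizes $\int A_1(\cdot,y)\,d\nu(y)$, and as $\nu$ varies this potential runs through a convex family, usually of infinite dimension. An equilibrium may well select an exceptional member of it.

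We show that the answer is governed by the metric order $\mo(Y)$, which is roughly the exponent $s$ such that $\exp(r^{-s})$ balls of radius $r$ are needed to cover $Y$. For a typical $A_1$, every best response to every strategy has entropy at most $\mo(Y)\log(1/\theta)$ (theorem \ref{upper}). So an opponent whose space has finite box dimension cannot force any entropy. When $Y$ is a point we recover the zero entropy theorems of \cite{Mo} and \cite[Theorem 3.3]{HKL} for the full shift, by a different argument. We make no claim about periodicity.

The bound cannot be lowered, even for the equilibrium of least entropy. For a dense set of metric orders below $\dim X$ we build a space $Y$, with $S$ the identity, and a zero-sum game such that \emph{all} equilibria of \emph{all} nearby games, zero-sum or not, have entropy at least the bound minus a small error (theorem \ref{lower}). Thus the theorems of Morris and Contreras fail for ergodic games on open sets of potentials, although the dynamics of player 1 is just the shift.

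Several ingredients come from elsewhere. Our random perturbation is a Hilbert brick, as in \cite{BZ,HKL}. The idea that positive entropy imposes too many relations between pasts and futures is close to \cite{GS} and to the transversality estimates of Tsujii \cite{Ts}. We discretize the opponent by Maurey's sampling argument, familiar in game theory from \cite{LMM}. Our example uses proper scoring rules \cite{Sa}, and was suggested by the description of entropy as an infimum over potentials \cite{LMMS}. That a predicting opponent makes randomness valuable is well known in repeated games \cite{NO}; the difficulty here is stability under perturbations acting at all scales.

Section 2 fixes the setting. Section 3 proves the upper bound, and section 4 constructs the games which show that it is sharp. Section 5 deals with thermodynamic games.

\section{Ergodic games and typical potentials}

Let $X=\{1,\dots,d\}^{\mathbb N}$, $d\ge2$, and let $T$ be the shift. Fix $\theta\in(0,1)$ and put $\kappa=\log(1/\theta)$. We set $d_X(x,x')=\theta^n$, where $n$ is the length of the longest common prefix, so that $\dim X=(\log d)/\kappa$. The cylinder of a word $w$ is $[w]$. Let $(Y,d_Y)$ be a compact metric space, $S:Y\to Y$ a continuous map, and $\cM(Y)$ the set of Borel probabilities on $Y$.

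We denote by $\cL$ the Banach space of Lipschitz functions on $(X\times Y,d_X+d_Y)$, with norm $\|A\|=\|A\|_0+\Lip(A)$. In his treatment of thermodynamic games, Souza also requires
\begin{equation}\label{mixed}
|A(x,y)-A(x',y)-A(x,y')+A(x',y')|\le C\,d_X(x,x')\,d_Y(y,y').
\end{equation}
The potentials in $\cL$ satisfying \eqref{mixed} form a Banach space $\cL_{\rm mix}$, once the best constant $C$ is added to the norm.

An invariant probability is \emph{maximizing} for a function $f$ if it gives $f$ the largest possible integral. For $A\in\cL$ and $\nu\in\cM(Y)$ let $\psi_\nu^A(x)=\int A(x,y)\,d\nu(y)$. The \emph{best responses} of player 1 to $\nu$ are the maximizing measures of $\psi_\nu^{A_1}$, and those of player 2 are defined symmetrically. A \emph{Nash equilibrium} is a pair of invariant probabilities, each a best response to the other. By \cite[Theorem 1]{So}, every pair $(A_1,A_2)\in\cL^2$ has one.

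\begin{definition}
Let $N_Y(r)$ be the least number of closed balls of radius $r$ that cover $Y$. The (lower) metric order of $Y$ is
$$\mo(Y)=\liminf_{r\to0}\frac{\log\log(2+N_Y(r))}{\log(1/r)}.$$
\end{definition}

This notion goes back to Kolmogorov and Tikhomirov \cite{KT}. Spaces of finite box dimension have metric order zero.

\begin{definition}
A Borel subset $E$ of a Banach space is prevalent if there is a random vector $\xi$, with compactly supported law, such that for each $A$ we have $A+\xi\in E$ almost surely. A property is typical if it holds on a prevalent $G_\delta$ set.
\end{definition}

Prevalent sets are dense and stable under countable intersections \cite{HSY}. So typical properties are also generic in the sense of Baire.

We will use the following standard lemma (see \cite{CLT}). Here $\var_k f$ is the largest oscillation of $f$ on a cylinder of length $k\ge0$.

\begin{lemma}\label{sub}
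Let $f$ have summable variations on a full shift, and let $c(f)$ be its largest integral over invariant probabilities. There is a continuous $u$ such that
$$f\le u\circ T-u+c(f),\qquad 0\le u\le\sum_{i\ge1}\var_if,\qquad \var_ku\le\sum_{i>k}\var_if .$$
An invariant probability is maximizing if and only if the first inequality is an equality on its support.
\end{lemma}

\pf{lemma \ref{sub}} Put
\begin{equation}\label{defu}
u(x)=\sup\Big\{\sum_{i<n}\big(f(T^iz)-c(f)\big):\ n\ge0,\ T^nz=x\Big\}.
\end{equation}
Comparing $z$ with the $n$-periodic point that has the same first $n$ symbols bounds $u$. Comparing preimages under the same inverse branch bounds $\var_ku$. The first inequality follows from \eqref{defu}, and the last assertion follows by integrating it. \cqd

The quantity we want to estimate is
$$H(A)=\sup\{h(\mu):\ \mu\text{ is maximizing for }\psi_\nu^A\text{ for some }\nu\in\cM(Y)\}.$$

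\begin{lemma}\label{usc}
Suppose $\mu_n$ is $T$-invariant, $\nu_n\in\cM(Y)$ and $c(\psi^A_{\nu_n})-\int\psi^A_{\nu_n}d\mu_n\to0$. Then $\limsup h(\mu_n)\le H(A)$. In particular, $H$ is upper semicontinuous for the norm $\|\cdot\|_0$.
\end{lemma}

\pf{lemma \ref{usc}} If $(\mu_n,\nu_n)\to(\mu,\nu)$ along a subsequence, then the product measures converge, so $\mu$ is maximizing for $\psi^A_\nu$. The entropy of the shift is upper semicontinuous, which gives the first assertion. For the second, note that a maximizing measure of $\psi_\nu^{A'}$ maximizes $\psi_\nu^A$ up to an error $2\|A-A'\|_0$. \cqd

\section{Metric order and best responses}

\begin{theorem}\label{upper}
\begin{enumerate}
\item[a)] For a typical $A\in\cL$ we have $H(A)\le\kappa\,\mo(Y)$.
\item[b)] If $\mo(Y)<\infty$, then $H(A)=0$ for a typical $A\in\cL_{\rm mix}$.
\end{enumerate}
\end{theorem}

By lemma \ref{sub} and the variational principle, $H(A)$ also bounds the topological entropy of the support of a best response. So (a) says that this support has box dimension at most $\mo(Y)$. As $\nu$ is arbitrary, the theorem covers games with several opponents: let $Y$ be the product of their spaces. Applying (a) to each of two players we get:

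\begin{corollary}\label{two}
Let $S$ also be the shift on a Bernoulli space, with a usual metric. For a typical pair $(A_1,A_2)\in\cL^2$, every Nash equilibrium satisfies $h(\mu)=h(\nu)=0$. The same holds for the games $(A,-A)$ and $(A,A)$ with $A\in\cL$ typical.
\end{corollary}

We prove (a) and (b) together, and may assume $\mo(Y)<\infty$. Fix $A$ in the corresponding space. Fix $h_0>\kappa\,\mo(Y)$ in case (a), or $h_0>0$ in case (b), and let $0<\gamma<\min\{h_0/8,\kappa/5\}$. Choose $s'>\mo(Y)$ and an integer $R\ge1$ such that
\begin{equation}\label{R}
\kappa\big(6+s'(R+3)\big)<h_0R\ \text{ in case (a)},\qquad \kappa(6+3s')<h_0R\ \text{ in case (b)}.
\end{equation}
In this section, $C$ stands for constants that depend only on these choices. For a large integer $j$ let
$$n=Rj,\qquad t=\lceil e^{h_0n}\rceil,\qquad k=\lceil e^{6\gamma j}\rceil,\qquad r=\lceil tk^2e^{-5\gamma j}\rceil .$$

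An \emph{array} consists of words $w_i$ of length $n$ and words $a_{il},b_{il}$ of length $3j$, for $1\le i\le t$ and $1\le l\le k$. Its $tk^2$ \emph{entries} are the words $a_{il}w_ib_{il'}$, indexed by $(i,l,l')$. To an entry $v$ we attach an integer vector $\mathbf n_v$, indexed by the words of length $n+2j$. It counts the occurrences of each such word that start at one of the first $3j$ positions of $v$.

\begin{lemma}\label{array}
Let $\mu$ be ergodic with $h=h(\mu)\ge h_0+2\gamma$. For all large $j$, some array has $r$ entries $v$ with $\mu[v]>0$ whose vectors $\mathbf n_v$ are linearly independent.
\end{lemma}

\pf{lemma \ref{array}} For a word $awb$ of the above shape, let $a'$ be the last $j$ symbols of $a$, and $b'$ the first $j$ symbols of $b$. Call $awb$ \emph{regular} if
$$\big|\log\mu[v']+h\cdot\operatorname{length}(v')\big|\le\gamma j\quad\text{for all } v'\in\{w,\,aw,\,wb,\,awb,\,a'w,\,wb'\}.$$
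By invariance and the Shannon--McMillan--Breiman theorem, the regular words have total measure at least $1/2$ for large $j$.

Draw the $w_i$ independently according to $\mu$. Given them, draw all the $a_{il}$ and $b_{il}$ independently, with probabilities $\mu[aw_i]/\mu[w_i]$ and $\mu[w_ib]/\mu[w_i]$. A given entry equals a regular word $awb$ with probability
$$\mu[aw]\,\mu[wb]/\mu[w]\ge e^{-4\gamma j}\mu[awb].$$
So it is regular with probability at least $\frac12e^{-4\gamma j}$.

Call the entry $awb$ of index $(i,l,l')$ \emph{isolated} if no other $w_{i'}$ equals $w$, no other word $a_{il''}$ ends with $a'$, and no other word $b_{il''}$ begins with $b'$. Conditionally on being a given regular word, the entry fails to be isolated with probability at most
$$t\,e^{-hn+\gamma j}+2k\,e^{-hj+2\gamma j},$$
which tends to zero. Hence some array has at least $\frac14tk^2e^{-4\gamma j}$ regular isolated entries.

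The central words $a'wb'$ of these entries are pairwise distinct, and each lies in the support of the corresponding $\mathbf n_v$. The supports of a maximal independent subfamily of these vectors must cover all the central words, and each support has at most $3j$ elements. So the rank is at least $tk^2e^{-4\gamma j}/(12j)\ge r$. \cqd

For a word $v$ write $\bar v=v111\ldots\in X$, and put $\Sigma f(v)=\sum_{i<3j}f(T^i\bar v)$. For $v=awb$ as above define
$$D(v,y)=\Sigma\big(A(\cdot,y)\big)(awb)-\Sigma\big(A(\cdot,y)\big)(aw).$$
This is the only part of the opponent's influence that we need to discretize.

\begin{lemma}\label{sample}
For infinitely many $j$ there is a family $\mathcal G_j$ of at most $e^t$ functions on the words of length $n+6j$ with the following property. For each $\nu\in\cM(Y)$, some $G\in\mathcal G_j$ satisfies
$$\Big|G(v)-\int D(v,y)\,d\nu(y)\Big|\le Cj\theta^{n+3j}\quad\text{for all }v.$$
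\end{lemma}

\pf{lemma \ref{sample}} The points $T^i\overline{awb}$ and $T^i\overline{aw}$ share $n+3j-i$ symbols, so $|D|\le C\theta^n$. Draw $K=\lceil\theta^{-6j}\rceil$ independent points $y_1,\dots,y_K$ with law $\nu$. By Hoeffding's inequality, for each $v$ the average of the $D(v,y_i)$ differs from its mean by more than $j\theta^{n+3j}$ with probability at most $2e^{-j^2/C}$. There are $d^{(R+6)j}$ words. So for $j$ large, independently of $\nu$, some sample is good for all of them.

The function $D(v,\cdot)$ has Lipschitz constant at most $Cj$ in case (a). In case (b) the constant is at most $C\theta^n$, by \eqref{mixed}. Let $\rho_j=\theta^{n+3j}$ in case (a) and $\rho_j=\theta^{3j}$ in case (b). Moving the $y_i$ to a fixed $\rho_j$-net of $N_Y(\rho_j)$ points adds an error at most $Cj\theta^{n+3j}$. This gives a family of at most $N_Y(\rho_j)^K$ functions.

Since $N_Y$ is monotone and $\rho_j$ is geometric, the lower limit defining $\mo(Y)$ can be computed along $\rho_j$. Hence $\log N_Y(\rho_j)\le\rho_j^{-s'}$ for infinitely many $j$. For those $j$ that are large, \eqref{R} gives $K\log N_Y(\rho_j)\le t$. \cqd

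\pf{theorem \ref{upper}} Let $\xi_w$ be independent random variables, uniform on $[-1,1]$ and indexed by the non-empty words. Put
$$\xi(x)=\sum_{i\ge1}\frac{\theta^i}{i}\,\xi_{x_1\dots x_i}.$$
The sum over $i>N$ has Lipschitz norm $O(1/N)$, uniformly in the coefficients. So the law of $\xi$ has compact support, both in $\cL$ and in $\cL_{\rm mix}$. We will show that almost surely $H(A+\xi)\le h_0+2\gamma$. Letting $\gamma$ and $h_0$ decrease along sequences gives prevalence, and lemma \ref{usc} gives the $G_\delta$ property.

Suppose $H(A+\xi)>h_0+2\gamma$. By ergodic decomposition there are $\nu$ and an ergodic $\mu$, maximizing for $f=\psi^A_\nu+\xi$, with $h(\mu)\ge h_0+2\gamma$. Both $f$ and the function $u$ of lemma \ref{sub} have Lipschitz norm at most $C$. If $v=awb$ and $\mu[v]>0$, sum the equality in lemma \ref{sub} over $3j$ iterates of a point of $[v]\cap\supp\mu$. We get
$$\big|\Sigma f(v)-u(\overline{wb})+u(\overline{aw})-3j\,c(f)\big|\le C\theta^{n+3j}.$$
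Moreover,
$$\Sigma f(v)=\Sigma\xi(v)+\int D(v,y)\,d\nu(y)+\Sigma\psi_\nu^A(aw).$$
Collect the terms that depend only on $aw$, and those that depend only on $wb$, and round them. By lemma \ref{array}, the following event occurs for every large $j$ provided by lemma \ref{sample}.

\smallskip
\noindent$\mathcal E_j$: there are an array, $r$ of its entries with independent vectors, a function $G\in\mathcal G_j$, and numbers $U_{il},V_{il}\in\theta^{n+3j}\mathbb Z\cap[-Cj,Cj]$, such that each of the $r$ entries $v=a_{il}w_ib_{il'}$ satisfies
\begin{equation}\label{constraint}
|\Sigma\xi(v)+G(v)-U_{il}-V_{il'}|\le Cj\theta^{n+3j}.
\end{equation}

By Fatou's lemma it is enough to prove that $\mathbb P(\mathcal E_j)\to0$ along these $j$. First fix all the data. The variables $\xi_w$ with $w$ of length $n+2j$ enter $\Sigma\xi(v)$ through
$$\frac{\theta^{n+2j}}{n+2j}\sum_w\mathbf n_v(w)\,\xi_w .$$
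Choose $r$ of these variables for which the minor of the matrix $(\mathbf n_v)$ is non-zero, and condition on all other variables. The minor is an integer, so it has modulus at least $1$. Therefore \eqref{constraint} confines the chosen variables to a set of volume at most $(Cj^2\theta^j)^r$.

Now we count the data. The array, the numbers $U,V$ and the function $G$ can be chosen in at most $e^{Cjkt}$ ways, and $jkt\le je^{-\gamma j}r$. The entries can be chosen in $\binom{tk^2}{r}\le e^{(1+5\gamma j)r}$ ways. Hence
$$\mathbb P(\mathcal E_j)\le\big(Cj^2e^{(5\gamma-\kappa)j}\big)^r\longrightarrow0 .$$
\cqd

\section{Forecasting and games with positive entropy}

\begin{theorem}\label{lower}
For each $s$ in a dense subset of $(0,\dim X)$ there are a compact metric space $Y$ with $\mo(Y)=s$ and a potential $A^*\in\cL$ with the following property. Let $S$ be the identity of $Y$. For every $\eta>0$ there is a neighbourhood $\mathcal U$ of $(A^*,-A^*)$ in $\cL^2$ such that every Nash equilibrium $(\mu,\nu)$ of every game in $\mathcal U$ satisfies
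$$h(\mu)\ge\kappa s-\eta .$$
\end{theorem}

Player 2 will be a forecaster. For every word $w$ he predicts the letters just before and just after $w$, and he bets on their correlation. Player 1 can exploit any consistent bet, so in equilibrium the correlations must be too weak for player 2 to follow. A bound of size $\eps$ at each word length would not be enough, because the losses of entropy would add up. The main point is that a Lipschitz perturbation can hide only correlations whose squares have a small sum over all lengths.

We first work on $\Omega=Q^{\mathbb N}$, where $Q$ has $q\ge2$ letters. The shift is $\sigma$ and points are written $\omega_0\omega_1\ldots$. For vectors and matrices, $|\cdot|$ is the sum of the moduli of the entries, $|\cdot|_2$ is the Euclidean norm and $\langle\cdot,\cdot\rangle$ is the entrywise scalar product. The vectors of row sums and column sums of a matrix $P$ are $P'$ and $P''$. A \emph{table} is a real $Q\times Q$ matrix $P$ with total sum $1$ and $|P|\le2$. Its covariance
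$$\Gamma(P)=P-P'\otimes P''$$
has zero row and column sums. Let $\Lambda=9+60\log(1+2q)$.

\begin{lemma}\label{node}
There is a compact convex set $\cD$ of $Q\times Q$ matrices, with entries in $[-\Lambda,\Lambda]$, such that:
\begin{enumerate}
\item[a)] $|\langle\phi,G\rangle|\le|G|$ whenever $\phi\in\cD$ and $G'=G''=0$;
\item[b)] if $P$ is a table and $\phi$ maximizes $\langle\cdot,P\rangle$ on $\cD$, then $\langle\phi,\Gamma(P)\rangle=|\Gamma(P)|$.
\end{enumerate}
\end{lemma}

\pf{lemma \ref{node}} Let $\Delta=\{\alpha\in\mathbb R^Q:\sum_a\alpha_a=1,\ |\alpha|\le2\}$. Put $F(\alpha)=6\sum_ag(\alpha_a)$, where $g(0)=g'(0)=0$ and $g''(x)=(|x|+1/q)^{-1}$. By Cauchy--Schwarz, the Hessian of $F$ at $\alpha\in\Delta$ satisfies
$$6\sum_a\frac{v_a^2}{|\alpha_a|+1/q}\ge2|v|^2.$$
So the affine function $F_\alpha$ tangent to $F$ at $\alpha$ satisfies $F_\alpha(p)\le F(p)-|p-\alpha|^2$ for $p\in\Delta$. On $[-2,2]$ we have $|g'|\le\log(1+2q)$. Hence $|F_\alpha(\delta_a)|\le30\log(1+2q)$ for each coordinate vector $\delta_a$.

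Let $\cD$ be the convex hull of the matrices
$$\phi(a,b)=\big\langle z,(\delta_a-\alpha)\otimes(\delta_b-\beta)\big\rangle+F_\alpha(\delta_a)+F_\beta(\delta_b),$$
where $z\in[-1,1]^{Q\times Q}$ and $\alpha,\beta\in\Delta$. The entries are bounded by $\Lambda$. Each such $\phi$ is $z$ plus a function of $a$ plus a function of $b$, which proves (a). For a table $P$,
\begin{align*}
\langle\phi,P\rangle&=\langle z,\Gamma(P)\rangle+\big\langle z,(P'-\alpha)\otimes(P''-\beta)\big\rangle+F_\alpha(P')+F_\beta(P'')\\
&\le\langle\phi,\Gamma(P)\rangle+F(P')+F(P''),
\end{align*}
and this inequality extends to $\cD$. The choice $z=\operatorname{sign}\Gamma(P)$, $\alpha=P'$, $\beta=P''$ gives $\langle\phi,P\rangle=|\Gamma(P)|+F(P')+F(P'')$. Together with (a), this proves (b). \cqd

Let $\pi$ be the uniform probability vector on $Q$, and let $\cD_*$ be the set of vectors $\zeta(a)=z_a-\langle z,\pi\rangle$ with $z\in[-1,1]^Q$. Consider the compact convex set $\mathcal K=\cD_*\times\prod_w\cD$, where $w$ runs over all finite words on $Q$, including the empty one. Fix $\lambda>0$ with $\Lambda\lambda\le1/50$. For $\Phi=(\zeta,(\phi_w))\in\mathcal K$ define
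$$y_\Phi(\omega)=\zeta(\omega_0)+\sum_{n\ge0}\lambda^{n+1}\phi_{\omega_1\dots\omega_n}(\omega_0,\omega_{n+1}).$$
The space of player 2 is
$$Y=\{y_\Phi:\Phi\in\mathcal K\},\qquad d_Y(y,y')=\|y-y'\|_0 .$$
It is compact and convex, since $\Phi\mapsto y_\Phi$ is continuous and affine. Each $y\in Y$ has $\|y\|_0\le2\Lambda$ and $\var_ky\le4\Lambda\lambda^k$. Approximating $y$ by a function that is constant on cylinders of length $k$ and has values in $\lambda^k\mathbb Z$, we get $\log N_Y(C\lambda^k)\le Ckq^k$ for some constant $C$. Therefore
\begin{equation}\label{moY}
\mo(Y)\le\frac{\log q}{\log(1/\lambda)}.
\end{equation}

\begin{lemma}\label{core}
For every $\eta>0$ there is $\eps>0$ with the following property. Let $m$ be a $\sigma$-invariant probability and let $\nu\in\cM(Y)$. Suppose that:
\begin{enumerate}
\item[(i)] $m$ is maximizing for $g-\int y\,d\nu(y)$, for some function $g$ with $\var_kg\le\eps\lambda^k$ for all $k\ge0$;
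\item[(ii)] for $\nu$-almost every $y$, we have $\int(y'-y)\,dm\le\eps\|y'-y\|_0$ for all $y'\in Y$.
\end{enumerate}
Then $h(m)\ge\log q-\eta$.
\end{lemma}

\pf{lemma \ref{core}} Assume $\eps\le\Lambda\lambda$. Lift $\nu$ to a probability $\hat\nu$ on $\mathcal K$, with barycentre $\bar\Phi=(\bar\zeta,(\bar\phi_w))$. Then $\int y\,d\nu=y_{\bar\Phi}$. Let $p(a)=m[a]$. For a word $w$ with $m[w]>0$ put
$$P_w(a,b)=\frac{m[awb]}{m[w]},\qquad \ell_w(a)=\frac{m[aw]}{m[w]},\qquad r_w(b)=\frac{m[wb]}{m[w]}.$$
By invariance, $P_w$ is a table with $P_w'=\ell_w$ and $P_w''=r_w$. Let $\Gamma_w=\Gamma(P_w)$. Terms that involve conditioning on a cylinder of measure zero are omitted from all sums.

The sequence $\ell^{(n)}=\ell_{\omega_1\dots\omega_n}$ is a martingale of probability vectors under $m$. Since $\ell_{wb}-\ell_w=\Gamma_w(\cdot,b)/r_w(b)$, the conditional variance of its step at $w$ is
$$V_w=\sum_{a,b}\frac{\Gamma_w(a,b)^2}{r_w(b)}\ \ge\ \frac{|\Gamma_w|^2}{q},$$
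where we used Cauchy--Schwarz. Orthogonality of the steps gives, for every word $v$,
\begin{equation}\label{tail}
\sum_{w\text{ with prefix }v}m[w]\,|\Gamma_w|^2\le q\,m[v].
\end{equation}
Call $w$ \emph{balanced} if $m[w]>0$ and $|\ell_w(a)-1/q|\le1/(2q)$ for all $a$. Put
$$W=\sum_{w\text{ balanced}}m[w]\,|\Gamma_w|^2\le q .$$

\medskip
{\it Claim 1:} $\langle\bar\zeta,p-\pi\rangle\le\frac12|p-\pi|$, and $\langle\bar\phi_w,\Gamma_w\rangle\le\frac12|\Gamma_w|$ whenever $m[w]>0$.

\smallskip
{\it Proof of Claim 1:} Apply lemma \ref{sub} to $f=g-y_{\bar\Phi}$. As $\var_kf\le5\Lambda\lambda^k$, we have $\var_ku\le10\Lambda\lambda^{k+1}$. The function $\hat f=u\circ\sigma-u+c(f)-f$ is non-negative and vanishes on $\supp m$.

Fix $w$ of length $n$ and look at $\hat f$ on the cylinders $[awb]$. There $u\circ\sigma$ is a function of $b$, and $u$ is a function of $a$, each up to an error $10\Lambda\lambda^{n+2}$. Also $g$ is a function of $a$ up to $\eps\lambda^{n+1}$. The terms of $y_{\bar\Phi}$ before $\lambda^{n+1}\bar\phi_w(a,b)$ depend only on $a$, and those after it add up to at most $2\Lambda\lambda^{n+2}$ in modulus. So there is a matrix $\phi^\circ(a,b)=\bar\phi_w(a,b)+U_1(a)+U_2(b)$ with
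$$|\lambda^{-n-1}\hat f-\phi^\circ(a,b)|\le23\Lambda\lambda\le\tfrac12\quad\text{on }[awb].$$
Thus $\phi^\circ\ge-\frac12$ everywhere. Also $\phi^\circ(a,b)\le\frac12$ if $m[awb]>0$, and in particular if $\Gamma_w(a,b)>0$. Hence
$$\langle\bar\phi_w,\Gamma_w\rangle=\langle\phi^\circ,\Gamma_w\rangle\le\tfrac12|\Gamma_w|.$$
Using $\var_0u$ and $\var_0g$, we find in the same way a constant $U$ with $|\hat f-\bar\zeta(a)-U|\le\frac12$ on each $[a]$. Pairing with $p-\pi$ gives the other inequality.

\medskip
{\it Claim 2:} For $\hat\nu$-almost every $\Phi$ we have $\langle\zeta,p-\pi\rangle\ge|p-\pi|-4\eps$, and
\begin{equation}\label{bets}
\sum_{w\text{ balanced}}m[w]\,|\Gamma_w|\,\langle\phi_w,\Gamma_w\rangle\ \ge\ \tfrac34W-350q^2\eps-24\sqrt{q\eps}.
\end{equation}

{\it Proof of Claim 2:} Let $y=y_\Phi$ satisfy (ii). Apply the minimax theorem \cite{Si} to $\int(y'-y)\,d(m+\tau)$, where $y'\in Y$ and $\tau$ runs over the weak-* compact ball of signed measures of total variation at most $\eps$. By (ii), the minimum over $\tau$ is non-positive for each $y'$. So there is $\tau$ in the ball such that $y$ maximizes $y'\mapsto\int y'\,d(m+\tau)$ on $Y$. The measure $\tau$ depends on $\Phi$ and need not be invariant.

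Since $\mathcal K$ is a product, each coordinate of $\Phi$ is optimal against $m+\tau$. The elements of $\cD_*$ are orthogonal to $\pi$ and have entries bounded by $2$, and their largest scalar product with $p$ is $|p-\pi|$. This gives the first inequality.

Call a balanced word $w$ \emph{calm} if $|\tau|[aw]\le m[aw]/100$ for all $a$, and \emph{disturbed} otherwise. A disturbed word satisfies $m[w]\le200q\,|\tau|(\sigma^{-1}[w])$. The disturbed words with no disturbed proper prefix have disjoint cylinders, so their total $m$-measure is at most $200q\eps$. By \eqref{tail},
\begin{equation}\label{disturbed}
\sum_{w\text{ disturbed}}m[w]\,|\Gamma_w|^2\le200q^2\eps .
\end{equation}

For a calm word $w$ define
$$E_w(a,b)=\frac{\tau[awb]-\tau[aw]\,r_{aw}(b)}{m[w]},\quad c_*=\frac{\sum_a(m+\tau)[aw]}{m[w]},\quad c_a=\frac{(m+\tau)[aw]}{c_*\,m[aw]}.$$
Then $|c_*-1|\le1/100$ and $|c_a-1|\le1/48$. The matrix
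$$\tilde P(a,b)=\frac{(m+\tau)[awb]}{c_*\,m[w]}=c_aP_w(a,b)+\frac{E_w(a,b)}{c_*}$$
is a table, and $\phi_w$ maximizes $\langle\cdot,\tilde P\rangle$ on $\cD$. Its row sums form the probability vector $\tilde\ell(a)=c_a\ell_w(a)$. We can write
$$\tilde P=\tilde\ell\otimes r_w+\Gamma_w+G,\qquad G(a,b)=(c_a-1)\Gamma_w(a,b)+E_w(a,b)/c_* .$$
Therefore $\Gamma(\tilde P)-\Gamma_w=G-\tilde\ell\otimes G''$, which has norm at most $2|G|$. Both parts of lemma \ref{node} now give
\begin{equation}\label{calm}
\langle\phi_w,\Gamma_w\rangle\ge|\Gamma_w|-4|G|\ge\tfrac34|\Gamma_w|-6|E_w| .
\end{equation}

Next we show that the errors are square summable over all lengths:
\begin{equation}\label{square}
\sum_{w\text{ calm}}m[w]\,|E_w|^2\le16\eps .
\end{equation}
Let $\tau_0$ be the positive or the negative part of $\tau$, and let $E^0_w$ be defined like $E_w$ with $\tau_0$ in place of $\tau$. Put $\rho=m+\tau_0$ and $r^\rho_v(b)=\rho[vb]/\rho[v]$. Row $a$ of $m[w]E^0_w$ equals $\rho[aw](r^\rho_{aw}-r_{aw})$, and $\rho[aw]\le2m[aw]$ when $w$ is calm. The inequalities of Jensen and Pinsker give
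$$m[w]\,|E^0_w|^2\le4\sum_am[aw]\,|r^\rho_{aw}-r_{aw}|^2\le8\sum_am[aw]\,\mathrm{KL}(r_{aw}\,\|\,r^\rho_{aw}),$$
where KL is relative entropy. By the chain rule and $\rho\ge m$, for every $N$,
$$\sum_{n<N}\sum_{v\in Q^n}m[v]\,\mathrm{KL}(r_v\,\|\,r_v^\rho)=\sum_{v\in Q^N}m[v]\log\frac{m[v]\,\rho(\Omega)}{\rho[v]}\le\log\rho(\Omega)\le\tau_0(\Omega).$$
So $\sum m[w]|E_w^0|^2\le8\tau_0(\Omega)$. Combining the two parts of $\tau$ proves \eqref{square}.

Finally, multiply \eqref{calm} by $m[w]|\Gamma_w|$ and sum over the calm words. By Cauchy--Schwarz and \eqref{square}, the terms with $E_w$ add up to at most $24\sqrt{q\eps}$. On the disturbed words use $\langle\phi_w,\Gamma_w\rangle\ge-|\Gamma_w|$ and \eqref{disturbed}. This proves \eqref{bets} and ends the proof of Claim 2.

\medskip
The left sides in Claim 2 are continuous affine functions of $\Phi$, and the right sides do not depend on $\Phi$. Integrating with respect to $\hat\nu$ and using Claim 1, we obtain
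\begin{equation}\label{small}
|p-\pi|\le8\eps,\qquad W\le1400q^2\eps+96\sqrt{q\eps}.
\end{equation}
To pass from $|\Gamma_w|^2$ to $V_w$ we must deal with the letters $b$ that rarely follow $w$.

\medskip
{\it Claim 3:} For every $t\in(0,1)$ we have $\sum_{w\text{ balanced}}m[w]V_w\le W/t+16q^3t$.

\smallskip
{\it Proof of Claim 3:} The terms with $r_w(b)\ge t$ contribute at most $W/t$. For the others, fix $b$ and let $\chi(x)=\sqrt{\min\{x,2qt\}}$. Since $r_w(b)=\sum_a\ell_w(a)r_{aw}(b)$ and $\chi$ is concave, the numbers
$$J_w=\chi(r_w(b))-\sum_a\ell_w(a)\chi(r_{aw}(b))$$
are non-negative. The sum $\sum_wm[w]J_w$ over all words telescopes in the length of $w$, so it is at most $\sqrt{2qt}$.

Let $w$ be balanced with $0<x=r_w(b)<t$, and write $x_a=r_{aw}(b)$. Then $x_a\le2qx$. So $\chi$ is the square root at all these points, and
$$J_w=\frac1{2\sqrt x}\sum_a\ell_w(a)(\sqrt{x_a}-\sqrt x)^2.$$
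Since $\Gamma_w(a,b)=\ell_w(a)(x_a-x)$ and $(\sqrt{x_a}+\sqrt x)^2\le8qx$, we get
$$\sum_a\Gamma_w(a,b)^2/x\le16q\sqrt t\,J_w.$$
Summing over $w$ and $b$ proves Claim 3.

\medskip
Let $N\le\infty$ be the first $n\ge0$ for which $\omega_1\dots\omega_n$ is not balanced. The martingale $\ell^{(n)}$ is bounded, so it has a limit $\ell^{(\infty)}$, and
$$\int|\ell^{(N)}-\pi|_2^2\,dm\le|p-\pi|_2^2+\sum_{w\text{ balanced}}m[w]V_w .$$
By \eqref{small} and Claim 3 with $t=\eps^{1/4}$, the right side is at most $C_q\eps^{1/4}$, where $C_q$ depends only on $q$. On $\{N<\infty\}$ we have $|\ell^{(N)}-\pi|_2\ge1/(2q)$, so this event has measure at most $4q^2C_q\eps^{1/4}$. Hence $\int|\ell^{(\infty)}-\pi|_2^2\,dm\le(1+4q^2)C_q\eps^{1/4}$. Now $\ell^{(\infty)}$ is the law of $\omega_0$ given $\omega_1\omega_2\ldots$, so
$$h(m)=-\int\sum_a\ell^{(\infty)}(a)\log\ell^{(\infty)}(a)\,dm .$$
This is at least $\log q-\eta$ if $\eps$ is small in terms of $q$ and $\eta$. \cqd

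\pf{theorem \ref{lower}} We embed $\Omega$ in $X$. For $k\ge2$ consider the $d^{k(k-1)}$ words
$$1^k\,2\,v_1\,2\,v_2\,2\cdots v_k\,2,\qquad v_i\in\{1,\dots,d\}^{k-1},$$
of length $L=k^2+k+1$. In a concatenation of them, $1^k$ occurs only at the beginnings of the factors. Let $Q$ consist of $q\ge2$ of these words, and put
$$\lambda=\theta^L,\qquad s=\frac{\log q}{\kappa L}.$$
We only use $k$ so large that $\Lambda\lambda\le1/50$ for all $q\le d^L$. The resulting values of $s$ are dense in $(0,\dim X)$. Let $Y$ be the space constructed above.

Regard $\Omega$ as a subset of $X$, so that $\sigma=T^L$. The compact sets $T^i\Omega$, $0\le i<L$, are told apart by the first occurrence of $1^k$. Their union $Z$ is invariant. The formula $\mu=\frac1L\sum_{i<L}T^i_*m$ is a bijection between the $\sigma$-invariant probabilities $m$ on $\Omega$ and the $T$-invariant probabilities $\mu$ on $Z$, and $h(\mu)=h(m)/L$.

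\medskip
{\it Claim:} There is $C_Z>0$ such that, if $f$ is Lipschitz on $X$ and $M>C_Z\Lip(f)$, then every maximizing measure of $f-M\,d_X(\cdot,Z)$ is supported on $Z$.

\smallskip
{\it Proof of the Claim:} Let $c$ be the largest integral of $f$ over invariant probabilities on $Z$. Define $u$ on $Z$ by \eqref{defu}, with this $c$ and with $z\in Z$. Every word of length $n$ in $Z$ begins a periodic point of $Z$ with a period between $n$ and $n+2L$. Hence $0\le u\le C\Lip(f)$, with $C$ independent of $f$. Two points of $Z$ that share their first $2L$ symbols can be preceded in $Z$ by the same words. So, as in lemma \ref{sub}, $\Lip(u)\le C\Lip(f)$ after enlarging $C$.

Extend $u$ to $X$ with the same Lipschitz constant. The function $f+u-u\circ T-c$ is non-positive on $Z$, so on $X$ it is at most $C_Z\Lip(f)\,d_X(\cdot,Z)$ for a suitable $C_Z$. An invariant probability not supported on $Z$ therefore gives $f-M\,d_X(\cdot,Z)$ an integral smaller than $c$. This proves the Claim.

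\medskip
Put $B(x,y)=y(x)$ for $x\in\Omega$, and $B(x,y)=0$ for $x\in Z\setminus\Omega$. This function is Lipschitz on $Z\times Y$, and we extend it to an element of $\cL$. Let $M=C_Z(\Lip(B)+2)$ and
$$A^*(x,y)=-B(x,y)-M\,d_X(x,Z).$$
Let $A_1=A^*+B_1$ and $A_2=-A^*+B_2$, with $\|B_i\|<\eps'\le1$, and let $(\mu,\nu)$ be a Nash equilibrium. By the Claim, $\mu$ is supported on $Z$, so it corresponds to a measure $m$ on $\Omega$. Comparing $\mu$ with the other invariant probabilities on $Z$, we see that $m$ is maximizing for $g-\int y\,d\nu$, where
$$g=\sum_{i<L}\psi^{B_1}_\nu\circ T^i .$$
As a function on $Q^{\mathbb N}$, $g$ satisfies $\var_ng\le L\eps'\lambda^{n-1}$ for all $n\ge0$.

Since $S$ is the identity, $\nu$ is concentrated on the maximum points of
$$y\mapsto\frac1L\int y\,dm+\int B_2(x,y)\,d\mu(x).$$
The second term is $\eps'$-Lipschitz in $y$. So both hypotheses of lemma \ref{core} hold with $\eps=L\eps'/\lambda$. For small $\eps'$ we conclude that $h(\mu)\ge(\log q-\eta)/L\ge\kappa s-\eta$.

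It remains to compute $\mo(Y)$. By \eqref{moY}, $\mo(Y)\le s$. Equilibria exist, so $H\ge\kappa s-\eta$ on a neighbourhood of $A^*$. Theorem \ref{upper} then gives $\kappa\,\mo(Y)\ge\kappa s-\eta$, for every $\eta>0$. \cqd

By theorem \ref{upper}, such an open set cannot exist when $Y$ has finite box dimension. For the spaces $Y$ built here, it cannot exist within the class \eqref{mixed} either.

\section{Thermodynamic games at low temperature}

Suppose that $S$ has finite topological entropy, and let $\varphi_i$ be as in \eqref{payoff}. The thermodynamic game at inverse temperature $\beta>0$ has payoffs
$$\beta\varphi_1(\mu,\nu)+h(\mu)\qquad\text{and}\qquad\beta\varphi_2(\mu,\nu)+h(\nu).$$
By analogy with the third law of thermodynamics, one may expect the entropy of its equilibria to vanish as $\beta\to\infty$.

\begin{theorem}\label{third}
\begin{enumerate}
\item[a)] For a typical $A_1\in\cL$ and any $A_2\in\cL$, every sequence of Nash equilibria $(\mu_n,\nu_n)$ at inverse temperatures $\beta_n\to\infty$ satisfies
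$$\limsup h(\mu_n)\le\kappa\,\mo(Y).$$
In particular, $h(\mu_n)\to0$ if $Y$ has finite box dimension.
\item[b)] In the setting of theorem \ref{lower}, let $(A,-A)\in\mathcal U$. For every $\beta>0$ the thermodynamic game has a Nash equilibrium, and every such equilibrium $(\mu_\beta,\nu_\beta)$ satisfies $h(\mu_\beta)\ge\kappa s-\eta$.
\end{enumerate}
\end{theorem}

\pf{theorem \ref{third}} (a) The measure $\mu_n$ maximizes $\psi^{A_1}_{\nu_n}$ up to an error $(\log d)/\beta_n$. Apply lemma \ref{usc} and theorem \ref{upper}.

(b) Here $h(\nu)=0$ for all $\nu$, so the equilibria are the saddle points of $\beta\varphi_1(\mu,\nu)+h(\mu)$. This function is affine in each variable, upper semicontinuous in $\mu$ and continuous in $\nu$. Both variables range over compact convex sets, so saddle points exist by \cite{Si}.

Let $(\mu_\beta,\nu_\beta)$ be one of them, and let $(\mu,\nu)$ be an equilibrium of the game without entropy. Player 2 minimizes $\varphi_1$ in both games, so
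$$\varphi_1(\mu_\beta,\nu_\beta)\le\varphi_1(\mu_\beta,\nu)\le\varphi_1(\mu,\nu)\le\varphi_1(\mu,\nu_\beta).$$
On the other hand, the optimality of $\mu_\beta$ gives
$$\beta\varphi_1(\mu_\beta,\nu_\beta)+h(\mu_\beta)\ge\beta\varphi_1(\mu,\nu_\beta)+h(\mu).$$
Hence $h(\mu_\beta)\ge h(\mu)\ge\kappa s-\eta$. \cqd

\end{document}
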